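# A Short Proof of the Error Bounds for Calibrated Multivariate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the deterministic error bounds for calibrated multivariate regression (CMR), the main theorem of Liu, Wang and Zhao (2015). One exact identity splits the prediction error of each task into two terms, and the optimality condition bounds the sums of their positive parts. The cone condition and the bounds on prediction, estimation and noise levels all come from this one computation. The result is stronger than the original. It gives the original constants for every slack parameter $1<c\le 3$, whereas the original derivation needs $c\le 2$. The published statement fails for every $c>3$, and it also needs two corrections in its noise level bound and a symmetry of the regularizer. Examples with at most two observations show that each amendment is necessary.

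## 1. Introduction

Suppose that $m$ regression tasks share a design $\mathbf X\in\mathbb R^{n\times d}$, so that

$$\mathbf Y=\mathbf X\mathbf B^0+\mathbf Z. \tag{1}$$

Here $\mathbf B^0\in\mathbb R^{d\times m}$ is unknown, and the entries in column $k$ of the noise $\mathbf Z\in\mathbb R^{n\times m}$ have standard deviation $\sigma_k$. The CMR estimator of Liu, Wang and Zhao (2015), henceforth LWZ, adds a norm penalty to the sum of the unsquared residual norms of the tasks. Their Theorem 3 bounds its error for a tuning parameter that does not involve the $\sigma_k$'s.

For one task and the $L_1$ penalty, CMR is the square-root or scaled Lasso (Belloni et al., 2011; Sun and Zhang, 2012). One line of analysis compares the objective at the estimate and at the truth, and then factors a difference of squares (Belloni et al., 2011, 2014). LWZ extend this approach to many tasks, and theirs is the only proof of their theorem that we know. It starts with a cone lemma. It then writes each loss increment as a quotient, estimates numerators and denominators, and treats the noise levels in a further argument.

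Another line starts from the subgradient optimality condition (Koltchinskii et al., 2011; Sun and Zhang, 2012; Stucky and van de Geer, 2017). With one task, multiplying this condition by the residual norm gives a Lasso-type inequality. With many tasks there are $m$ different residual norms, some possibly zero, and the penalty couples the tasks. A bound on a sum $\sum_k h_k$ of signed terms is lost when the terms receive unequal weights.

We follow the second line and remove this obstacle with one observation. The optimality condition bounds both $\sum_k h_k$ and $\sum_k|h_k|$, by expressions of the form $a-b$ and $a+b$. Hence $\sum_k\max\{h_k,0\}\le a$, and this bound tolerates any bounded nonnegative weights.

Theorem 3 of LWZ is not correct exactly as printed. We prove its prediction and estimation bounds unchanged, for all three regularizers that LWZ admit and for every $c$ at which these bounds are true. We prove its noise level bound with two necessary corrections.

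In §2 we recall the estimator and its optimality condition. In §3 we state the results, and in §4 we compare the proof with earlier ones. The appendices contain the proofs.

**Notation:** We write $\mathbf A_{*k}$ and $\mathbf A_{j*}$ for the columns and rows of $\mathbf A$, and $\langle\mathbf A,\mathbf C\rangle=\mathrm{tr}(\mathbf A^T\mathbf C)$. The Frobenius and nuclear norms are $\|\mathbf A\|_{\rm F}$ and $\|\mathbf A\|_*$. We also use $\|\mathbf A\|_{2,\infty}=\max_k\|\mathbf A_{*k}\|_2$ and $\|\mathbf A\|_{1,p}=\sum_j\|\mathbf A_{j*}\|_p$. For a subspace $\mathcal N$, the orthogonal complement is $\mathcal N_\perp$ and the orthogonal projection of $\mathbf A$ is $\mathbf A_{\mathcal N}$. The dual of a norm $\mathcal R$ is $\mathcal R^*$, and $t^+=\max\{t,0\}$.

## 2. Method

Given a norm $\mathcal R$ on $\mathbb R^{d\times m}$ and $\lambda>0$, a CMR estimate is any

$$\widehat{\mathbf B}\in\operatorname*{argmin}_{\mathbf B}\ \sum_{k=1}^m\|\mathbf Y_{*k}-\mathbf X\mathbf B_{*k}\|_2+\lambda\mathcal R(\mathbf B). \tag{2}$$

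Denote its error by $\widehat{\boldsymbol\Delta}=\widehat{\mathbf B}-\mathbf B^0$, its residuals by $\boldsymbol r_k=\mathbf Y_{*k}-\mathbf X\widehat{\mathbf B}_{*k}$, and the noise vectors by $\boldsymbol z_k=\mathbf Z_{*k}$.

We use one textbook fact. For finite convex functions $f$ and $g$, the subdifferential of $\mathbf B\mapsto f(\mathbf Y-\mathbf X\mathbf B)+g(\mathbf B)$ is $-\mathbf X^T\partial f(\mathbf Y-\mathbf X\mathbf B)+\partial g(\mathbf B)$ (Rockafellar, 1970, Theorems 23.8 and 23.9). At a minimizer this set contains zero. So there are $\widehat{\mathbf G}\in\lambda\,\partial\mathcal R(\widehat{\mathbf B})$ and vectors $\boldsymbol v_k$ with

$$\widehat{\mathbf G}_{*k}=\mathbf X^T\boldsymbol v_k,\qquad \|\boldsymbol v_k\|_2\le1,\qquad \boldsymbol r_k=\|\boldsymbol r_k\|_2\,\boldsymbol v_k. \tag{3}$$

This includes the case $\boldsymbol r_k=\mathbf 0$. As a subgradient of the norm $\lambda\mathcal R$, the matrix $\widehat{\mathbf G}$ satisfies

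$$\mathcal R^*(\widehat{\mathbf G})\le\lambda,\qquad -\langle\widehat{\mathbf G},\widehat{\boldsymbol\Delta}\rangle\le\lambda\mathcal R(\mathbf B^0)-\lambda\mathcal R(\widehat{\mathbf B}). \tag{4}$$

## 3. Statistical Properties

As in LWZ, the loss is taken to be differentiable at $\mathbf B^0$, which means that no $\boldsymbol z_k$ is zero. Up to sign, its gradient there is the matrix $\mathbf G^0$ with columns $\mathbf X^T\boldsymbol z_k/\|\boldsymbol z_k\|_2$. The estimated and realized noise levels are

$$\widehat\sigma_k=\|\boldsymbol r_k\|_2/\sqrt n,\qquad \bar\sigma_k=\|\boldsymbol z_k\|_2/\sqrt n.$$

**Definition 1** *Let $\mathcal S$ and $\mathcal N$ be orthogonal subspaces of $\mathbb R^{d\times m}$. The norm $\mathcal R$ is decomposable over $(\mathcal S,\mathcal N)$ if $\mathcal R(\mathbf A+\mathbf C)=\mathcal R(\mathbf A)+\mathcal R(\mathbf C)$ whenever $\mathbf A\in\mathcal S$ and $\mathbf C\in\mathcal N$. It is sign invariant if negating a column never changes its value.*

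Decomposability is the notion of Negahban et al. (2012). LWZ define CMR with the nuclear, $L_{1,p}$ and $L_{1,\infty}$ norms, which have both properties (§3.2). The design condition is theirs as well.

**Assumption 1** *We have $\mathbf B^0\in\mathcal S$, and there are $\kappa>0$ and $c>1$ such that*

$$\|\mathbf X\boldsymbol\Delta\|_{\rm F}\ge\sqrt n\,\kappa\|\boldsymbol\Delta\|_{\rm F}\quad\text{whenever}\quad \mathcal R(\boldsymbol\Delta_{\mathcal N})\le\frac{c+1}{c-1}\,\mathcal R(\boldsymbol\Delta_{\mathcal N_\perp}).$$

### 3.1 Main Result

Let $\Theta$ be the least nonnegative constant such that $\mathcal R(\mathbf A)\le\Theta\|\mathbf A\|_{\rm F}$ on $\mathcal N_\perp$, and put

$$\rho=\frac{\lambda\Theta}{\sqrt n\,\kappa}.$$

**Theorem 2** *Let $\mathcal R$ be sign invariant and decomposable over $(\mathcal S,\mathcal N)$, and let Assumption 1 hold. If $\lambda\ge c\mathcal R^*(\mathbf G^0)$ and $\rho<1$, then every solution of (2) satisfies*

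$$\sqrt n\,\kappa\|\widehat{\boldsymbol\Delta}\|_{\rm F}\le\|\mathbf X\widehat{\boldsymbol\Delta}\|_{\rm F}\le\frac{c+1}{c-1}\cdot\frac{\rho}{1-\rho}\,\|\mathbf Z\|_{2,\infty}. \tag{5}$$

*In addition, for every set $K\subseteq\{1,\dots,m\}$ of tasks,*

$$\sqrt n\,\Big|\sum_{k\in K}(\widehat\sigma_k-\bar\sigma_k)\Big|\le\max\Big\{1,\frac2{c-1}\Big\}\,\rho\,\|\mathbf X\widehat{\boldsymbol\Delta}\|_{\rm F}. \tag{6}$$

Appendix A proves Theorem 2. To recover the form used by LWZ, set $\sigma_{\max}=\max_k\sigma_k$ and $\mathbf W_{*k}=\boldsymbol z_k/\sigma_k$.

**Corollary 3 (Theorem 3 of LWZ, amended)** *In Theorem 2, let $c\le3$, and replace the condition $\rho<1$ by $2\lambda\Theta\le\delta(c-1)\sqrt n\,\kappa$ for some $\delta<1$. Then*

$$\frac1{\sqrt{nm}}\|\mathbf X\widehat{\mathbf B}-\mathbf X\mathbf B^0\|_{\rm F}\le\frac{4\lambda\Theta\,\sigma_{\max}\|\mathbf W\|_{2,\infty}}{n\sqrt m\,\kappa\,(c-1)(1-\delta)}, \tag{7}$$

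$$\frac1{\sqrt m}\|\widehat{\mathbf B}-\mathbf B^0\|_{\rm F}\le\frac{4\lambda\Theta\,\sigma_{\max}\|\mathbf W\|_{2,\infty}}{n\sqrt m\,\kappa^2(c-1)(1-\delta)}, \tag{8}$$

$$\frac1m\Big|\sum_{k=1}^m\widehat\sigma_k-\sum_{k=1}^m\bar\sigma_k\Big|\le\max\Big\{1,\frac2{c-1}\Big\}\frac{4\lambda^2\Theta^2\sigma_{\max}\|\mathbf W\|_{2,\infty}}{n^{3/2}m\,\kappa^2(c-1)(1-\delta)}. \tag{9}$$

Indeed, $\rho\le\delta(c-1)/2\le\delta$, $c+1\le4$ and $\|\mathbf Z\|_{2,\infty}\le\sigma_{\max}\|\mathbf W\|_{2,\infty}$, so (7)–(9) follow by substitution in (5) and (6). The powers of $n$ and $m$ are those in Appendix B of LWZ, and are at least as strong as those in their theorem statement.

For $c<3$, Theorem 2 has both a smaller constant and a weaker hypothesis than Corollary 3. It asks for $\rho<1$ in place of $\rho<(c-1)/2$.

### 3.2 Low Rank and Jointly Sparse Regression

Suppose that $\mathbf B^0$ has rank $r$, with column space $\mathcal U$ and row space $\mathcal V$. The nuclear norm is decomposable over $\mathcal S=\mathcal U\otimes\mathcal V$ and $\mathcal N=\mathcal U_\perp\otimes\mathcal V_\perp$. It is sign invariant because negating a column is multiplication by an orthogonal matrix. Matrices in $\mathcal N_\perp$ have rank at most $2r$, so $\Theta\le\sqrt{2r}$.

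Suppose instead that $\mathbf B^0$ has $s$ nonzero rows. Let $\mathcal S$ consist of the matrices supported on those rows, and let $\mathcal N=\mathcal S_\perp$. For $2\le p\le\infty$, the $L_{1,p}$ norm is a sum over rows and depends only on the absolute values of the entries. It is therefore decomposable and sign invariant, and $\Theta\le\sqrt s$ by the Cauchy–Schwarz inequality.

Thus Theorem 2 covers both models for which LWZ derive rates of convergence.

### 3.3 Necessity of the Amendments

The statement in LWZ differs from Corollary 3 in four respects. It allows every $c>1$. In (9) it has $\sigma_k$ for $\bar\sigma_k$, and $\kappa$ for $\kappa^2$. Finally, it is announced for arbitrary decomposable norms. None of these can be retained.

**Proposition 4**

*(i) For every $c>3$, each of (7)–(9) can fail, even if its right side is multiplied by an arbitrary constant. At $\rho=1$ the errors can be arbitrarily large, so the threshold in Theorem 2 is sharp.*

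*(ii) Inequality (9) is false with $\sigma_k$ in place of $\bar\sigma_k$.*

*(iii) Inequality (9) is false with $\kappa$ in place of $\kappa^2$.*

*(iv) For every $c>1$, inequalities (7) and (8) can fail for a decomposable norm that is not sign invariant.*

The examples are in Appendix B. They keep $n$ and $m$ fixed, so they apply whatever powers of $n$ and $m$ appear in the bounds.

## 4. Discussion and Conclusion

The proof in LWZ occupies their displays (33)–(53). It bounds the loss increment from below twice: by convexity for the cone lemma, and through a sum of quotients for the error bound. Our proof never compares objective values. Identity (11) replaces the quotient estimates, and the two bounds in (14) give every conclusion.

We also avoid the step that limits their range of $c$. The last inequality in their (43) multiplies the cone condition by $2/c-1$, which is legitimate only for $c\le2$. In our argument the off-model term cancels when the positive parts of the $h_k$'s are summed.

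Several ingredients are borrowed:

- The cone argument goes back to Bickel et al. (2009) and Negahban et al. (2012).
- The subgradient inequality (4) is standard. Lemma 2 of Stucky and van de Geer (2017) is a single-task version for a nonzero residual.
- For one task, the threshold $\rho<1$ and the comparison with the realized noise level appear in Belloni et al. (2014, Theorems 1 and 2). See also Belloni et al. (2011) and Sun and Zhang (2012).
- The bound on $\sum_k|g_k|$ in (13) is (41) of LWZ, which we justify by column signs instead of entrywise absolute values. Bounding each column error by the Frobenius error, and absorbing that term, follows their (44)–(46).

Our contribution is to pair (11) with the bound $\sum_kh_k^+\le a$. Because of this pairing, only upper bounds on the residual norms are needed, and tasks that are fitted exactly require no separate treatment.

Related estimators include the heterogeneous group square-root Lasso of Ren et al. (2016), which allows task-specific designs, and the multivariate square-root Lasso analyzed by Massias et al. (2020) and Molstad (2021), whose loss is the nuclear norm of the residual matrix.

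## Appendix A. Proof of Theorem 2

**Proof** Since $\mathbf X\widehat{\boldsymbol\Delta}_{*k}=\boldsymbol z_k-\boldsymbol r_k$, we may define

$$g_k=\langle\mathbf G^0_{*k},\widehat{\boldsymbol\Delta}_{*k}\rangle=\Big\langle\frac{\boldsymbol z_k}{\|\boldsymbol z_k\|_2},\,\boldsymbol z_k-\boldsymbol r_k\Big\rangle,\qquad h_k=-\langle\widehat{\mathbf G}_{*k},\widehat{\boldsymbol\Delta}_{*k}\rangle=\langle\boldsymbol v_k,\,\boldsymbol r_k-\boldsymbol z_k\rangle.$$

By (3) and the Cauchy–Schwarz inequality,

$$\|\mathbf X\widehat{\boldsymbol\Delta}_{*k}\|_2^2=\|\boldsymbol z_k\|_2\,g_k+\|\boldsymbol r_k\|_2\,h_k, \tag{11}$$

$$-g_k\le\|\boldsymbol r_k\|_2-\|\boldsymbol z_k\|_2\le h_k. \tag{12}$$

Put $a=\lambda\mathcal R(\widehat{\boldsymbol\Delta}_{\mathcal N_\perp})$ and $b=\lambda\mathcal R(\widehat{\boldsymbol\Delta}_{\mathcal N})$. For any $\mathbf G$, negating suitable columns of $\widehat{\boldsymbol\Delta}$ shows that $\sum_k|\langle\mathbf G_{*k},\widehat{\boldsymbol\Delta}_{*k}\rangle|\le\mathcal R^*(\mathbf G)\mathcal R(\widehat{\boldsymbol\Delta})$. By the triangle inequality and decomposability, $\lambda\mathcal R(\widehat{\mathbf B})\ge\lambda\mathcal R(\mathbf B^0+\widehat{\boldsymbol\Delta}_{\mathcal N})-a=\lambda\mathcal R(\mathbf B^0)+b-a$. With $\mathcal R^*(\mathbf G^0)\le\lambda/c$ and (4), these two facts give

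$$\sum_k|g_k|\le\frac{a+b}c,\qquad\sum_k|h_k|\le a+b,\qquad\sum_kh_k\le a-b. \tag{13}$$

Summing (12) now yields $-(a+b)/c\le a-b$, that is, $b\le\frac{c+1}{c-1}a$. Insert this in the first bound of (13), and average the other two:

$$\sum_k|g_k|\le\frac{2a}{c-1},\qquad\sum_kh_k^+\le a. \tag{14}$$

Write $x=\|\mathbf X\widehat{\boldsymbol\Delta}\|_{\rm F}$ and $\zeta=\|\mathbf Z\|_{2,\infty}$. The bound on $b$ means that Assumption 1 applies to $\widehat{\boldsymbol\Delta}$. This gives the first inequality of (5), and also $a\le\lambda\Theta\|\widehat{\boldsymbol\Delta}\|_{\rm F}\le\rho x$. Since $\|\boldsymbol z_k\|_2\le\zeta$ and $\|\boldsymbol r_k\|_2\le\zeta+x$, summing (11) and using (14) gives

$$x^2\le\zeta\,\frac{2a}{c-1}+(\zeta+x)\,a\le\rho x\Big(\frac{c+1}{c-1}\,\zeta+x\Big).$$

As $\rho<1$, this proves (5). Summing (12) over $k\in K$, and using (14) and $a\le\rho x$, proves (6). ∎

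## Appendix B. Proof of Proposition 4

**Proof** For (i)–(iii), take $n=2$, $d=m=1$, $\sigma_1=1$, $\mathcal R=|\cdot|$, $\mathcal S=\mathbb R$ and $\mathcal N=\{0\}$. Let $\mathbf X=(t,t)^T$ and $\mathbf Z=(w,-w)^T$ with $t,w>0$. Then $\mathbf G^0=0$, $\Theta=1$, $\kappa=t$, $\bar\sigma_1=w$ and $\lambda=\sqrt2\rho t$. The objective in (2), divided by $\sqrt2$, is

$$\sqrt{w^2+t^2(B-B^0)^2}+\rho t|B|,$$

and the condition on $\lambda$ in Corollary 3 reads $2\rho\le\delta(c-1)$.

(i) Take $t=w=\rho=1$. For $c>3$ the condition holds with $\delta=2/(c-1)<1$. The square root is $1$-Lipschitz in $B$, so $\widehat B=0$ is a minimizer for every $B^0$. As $B^0\to\infty$, the left sides of (7)–(9) diverge and the right sides stay fixed.

(ii) Take $t=1$, $w=2$, $B^0=0$, $c=2$ and $\delta=1/2$. For every $0<\rho\le1/4$ the condition holds, $\widehat B=0$, and $\widehat\sigma_1-\sigma_1=1$. The right side of (9) tends to zero with $\rho$.

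(iii) Take $w=1$, $B^0=1/t$, $c=3$ and $\rho=\delta=3/5$. The derivative of the objective vanishes at $\widehat B=1/(4t)$, so $\widehat\sigma_1=5/4$, while $\bar\sigma_1=\sigma_1=1$. With $\kappa$ in place of $\kappa^2$, the right side of (9) is a constant multiple of $t$. Let $t\to0$.

(iv) Take $n=d=1$, $m=2$, $\mathbf X=1$, $\mathbf Z=(1,1)$, $\mathbf B^0=(1,-1)$ and $\lambda=\sigma_1=\sigma_2=1$. For $\epsilon>0$, the norm

$$\mathcal R(\mathbf B)=\epsilon|B_1-B_2|+c|B_1+B_2|$$

is decomposable over $\mathcal S=\mathrm{span}\{(1,-1)\}$ and $\mathcal N=\mathrm{span}\{(1,1)\}$. Here $\kappa=1$, $\Theta=\sqrt2\epsilon$ and $\mathcal R^*(\mathbf G^0)=1/c$, so both conditions on $\lambda$ hold with $\delta=1/2$ when $\epsilon$ is small. The objective satisfies

$$|2-B_1|+|B_2|+\mathcal R(\mathbf B)\ge2+(c-1)|B_1+B_2|\ge2,$$

and it equals $2$ at $\mathbf B=\mathbf 0$. Thus $\widehat{\mathbf B}=\mathbf 0$ is a minimizer, with $\|\mathbf X\widehat{\boldsymbol\Delta}\|_{\rm F}=\|\widehat{\boldsymbol\Delta}\|_{\rm F}=\sqrt2$. The right sides of (7) and (8) tend to zero with $\epsilon$. ∎
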